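\documentclass{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\ND}{\textrm{ND-LTL}}
\newcommand{\X}{\operatorname{X}}
\newcommand{\Y}{\operatorname{Y}}
\newcommand{\U}{\mathbin{\mathrm{U}}}
\renewcommand{\S}{\mathbin{\mathrm{S}}}
\newcommand{\G}{\operatorname{G}}
\newcommand{\F}{\operatorname{F}}
\newcommand{\C}{\operatorname{C}}
\newcommand{\inc}{\mathrm{inc}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\zero}{\mathrm{zero}}
\newcommand{\nop}{\mathrm{skip}}
\newcommand{\move}{\mathrm{move}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\tr}{\mathrm{tr}}

\title{Ordered Navigation Revisited: A Short Decidability Proof for Finite Data Words and a Correction for Infinite Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
ND-LTL is a temporal logic that navigates along nested tuples of data values.
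Decker, Habermehl, Leucker and Thoma stated that satisfiability is decidable for its future and past fragments over finite words, and for the future fragment over infinite words.
We prove both finite-word statements by one cut-and-paste argument on models, without automata or counter systems.
The infinite-word statement is false: we show that the problem is undecidable, already for two nested attributes.
We prove that it is decidable for formulae in which all class quantifiers have offset zero.
\end{abstract}

\section{Introduction}

A multi-attributed data word records, at each position, a letter and several values from an infinite domain.
The values often form a hierarchy, as when a request belongs to a session.
Decker, Habermehl, Leucker and Thoma~\cite{DHLT} introduced the logic $\ND$ for such words.
Its class quantifier $\C^r_x$ binds the values of an attribute $x$ and its ancestors and moves by an \emph{offset} of $r$ positions.
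Class operators then navigate along the occurrences of the bound tuple.
They look only forwards in the fragment $\ND^+$ and only backwards in $\ND^-$.

The main theorem of that paper~\cite[Theorem~7]{DHLT} asserts decidability of satisfiability in three cases: $\ND^+$ over finite words, $\ND^-$ over finite words, and $\ND^+$ over infinite words.
Its proof makes the attribute order linear, checks offsets by register automata, and compiles the result into nested data automata.
Their emptiness is decided with the help of coverability in nested multi-counter systems.

\paragraph{Contributions.}
We give a direct proof of the two finite-word cases, for arbitrary tree orders, offsets and global past operators (Theorem~\ref{thm:finite}).
At each position of a model, the tuples seen so far form a tree, which we label by the subformulae they satisfy nearby.
If one such tree embeds into a later one, we rename the data and cut out the part in between.
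The lemmas of Higman and K\H{o}nig then bound the length of a shortest model.
None of the translations above is needed.

The theorem cannot be proved as a whole, because its third case is false.
Satisfiability of $\ND^+$ over infinite words is undecidable (Theorem~\ref{thm:undec}).
The reduction uses a single quantifier with non-zero offset.
We recover the third case for \emph{offset-free} formulae, which have no such quantifier (Theorem~\ref{thm:free}).
Table~\ref{tab:overview} lists the results.

\begin{table}[t]
\centering
\caption{The three cases of \cite[Theorem~7]{DHLT} and a repair of the third.}
\label{tab:overview}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
Logic & Words & Satisfiability\\
\hline
$\ND^+$ & finite & decidable (Theorem~\ref{thm:finite})\\
$\ND^-$ & finite & decidable (Theorem~\ref{thm:finite})\\
$\ND^+$ & infinite & undecidable (Theorem~\ref{thm:undec})\\
offset-free $\ND^+$ & infinite & decidable (Theorem~\ref{thm:free})\\
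\hline
\end{tabular}
\end{table}

\paragraph{Related Work.}
Without nesting, $\ND$ is the logic BD-LTL of Kara, Schwentick and Zeume, which is decidable over finite and infinite words~\cite{KSZ}.
Later treatments of nested data on finite words also pass through machine models.
Cotton-Barratt, Murawski and Ong~\cite{CMO} use nested class memory automata.
Decker and Thoma~\cite{DT} reduce Freeze LTL with ordered attributes to nested counter systems, again after making the order linear.
Balasubramanian and Schmidt~\cite{BS} determine the complexity of that logic for each depth; we do not consider complexity.
The infinite-word claim is repeated in~\cite{DT}, and we know of no earlier correction.

Several of our ingredients are known.
The ordering of trees is the one used for nested counters in~\cite{DHLT}, and forests labelled by subformulae appear in~\cite{DT}.
Bounding a shortest witness by a controlled bad sequence is standard, see~\cite{FFSS}.
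Our simplification is to apply these tools to the models themselves.
Undecidability of recurrence for counters with incrementing errors is shown by Demri and Lazi\'c~\cite[Theorem~2.9]{DL}, building on Mayr~\cite{Mayr} and on Ouaknine and Worrell~\cite{OW}.
We include a version of their budget argument and combine it with a variant of the counter encoding in~\cite[Sect.~5]{DHLT}.
The offset-free case streamlines the scheduling argument for suffix-closed automata in~\cite[Sect.~6.1]{DHLT}.

\paragraph{Example.}
Let attributes $x<y$ identify a session and a request within it.
The formula $\G(\mathit{req}\to\C^0_y\X^=\mathit{ack})$ asks that each request be acknowledged.
By $\G(\mathit{close}\to\C^0_x\neg\X^=\top)$, a closed session never returns.
So far, an acknowledgement may be delayed while other sessions open and close.
Now add $\G(\neg\mathit{close}\to\C^1_x@x)$, which keeps a session active until it is closed.
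Then no request can be pending at any $\mathit{close}$.
This is a zero test, and it is the source of undecidability.

\section{Preliminaries}

\subsubsection{Data Words.}
Fix the data domain $\Delta=\mathbb{N}$, a finite set $AP$ of propositions and a finite non-empty set $A$ of attributes.
The attributes carry a \emph{tree order}: a partial order in which the elements below any $x$ form a chain $x_1<\dots<x_n=x$.
A \emph{data word} $w$ is a non-empty finite or infinite sequence of pairs $(a_i,\mathbf{d}_i)\in 2^{AP}\times\Delta^A$.
Its positions are consecutive integers, starting at $0$ unless we shift them.
We write
\[ w_i(x):=\mathbf{d}_i(x_1)\cdots\mathbf{d}_i(x_n)\in\Delta^* \]
and say that position $i$ \emph{visits} the tuples $w_i(x)$, $x\in A$.
These tuples determine~$\mathbf{d}_i$.

\subsubsection{The Logic.}
Position formulae $\varphi$ and class formulae $\psi$ of $\ND$ are given, for $p\in AP$, $x\in A$ and $r\in\mathbb{Z}$, by
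\begin{align*}
\varphi &::= \top\mid p\mid\neg\varphi\mid\varphi\land\varphi\mid\X\varphi\mid\Y\varphi\mid\varphi\U\varphi\mid\varphi\S\varphi\mid\C^r_x\psi,\\
\psi &::= \varphi\mid @x\mid\neg\psi\mid\psi\land\psi\mid\X^=\psi\mid\Y^=\psi\mid\psi\U^=\psi\mid\psi\S^=\psi.
\end{align*}
We evaluate all formulae at triples $(w,i,u)$, where $i$ is a position and $u\in\Delta^*$.
Position formulae ignore $u$.
Propositions, Boolean connectives and $\X,\Y,\U,\S$ have their usual LTL meaning.
Further, at $(w,i,u)$,
\begin{itemize}
\item $\C^r_x\psi$ holds if $i+r$ is a position and $(w,i+r,w_i(x))\models\psi$;\footnote{The side condition is printed in~\cite{DHLT} as $0\le i+r<|w|$ for BD-LTL and as $0<i+r<|w|$ for $\ND$. Our theorems hold under both readings. The strict one is expressed by $\C^r_x(\psi\land\Y\top)$, and the formula of Section~\ref{sec:undec} has the same models under both.}
\item $@x$ holds if $w_i(x)=u$;
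\item $\X^=\psi$ holds if some $j>i$ visits $u$ and $(w,j,u)\models\psi$ for the least such $j$;
\item $\psi_1\U^=\psi_2$ holds if $(w,j,u)\models\psi_2$ for some $j\ge i$ visiting $u$, and $(w,n,u)\models\psi_1$ for all $n$ with $i\le n<j$ that visit $u$.
\end{itemize}
The operators $\Y^=$ and $\S^=$ are the mirror images of $\X^=$ and $\U^=$.
A word is a \emph{model} of a position formula if the formula holds at its first position.
The fragment $\ND^+$ excludes $\Y^=$ and $\S^=$, and $\ND^-$ excludes $\X^=$ and $\U^=$.
A formula is \emph{offset-free} if $r=0$ in all its quantifiers.

\subsubsection{Trees and Renamings.}
We regard $\Delta^*$ as a tree with root $\epsilon$ in which the children of $u$ are the tuples $ud$.
An \emph{embedding} of rooted trees is an injection that maps the root to the root and preserves the child relation and the labels, if there are any.
A \emph{renaming} is an automorphism of $\Delta^*$.
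Every embedding between finite prefix-closed subsets of $\Delta^*$ extends to a renaming, level by level, since a finite partial injection on $\Delta$ extends to a permutation.

A renaming $\pi$ acts on data words by keeping the letters and setting $(\pi w)_i(x):=\pi(w_i(x))$.
The semantics only compares whole tuples, so
\[ (w,i,u)\models\psi\quad\text{iff}\quad(\pi w,i,\pi u)\models\psi. \]

A quasi-order is a \emph{well-quasi-order (WQO)} if each infinite sequence has terms $t_i\le t_j$ with $i<j$.
Higman's lemma~\cite{Higman} states that finite lists over a WQO form a WQO, where one list is below another if it is termwise below a subsequence of it.

\begin{lemma}[Bound]\label{lem:bound}
From a finite set $L$ and $k,b\in\mathbb{N}$ one can compute a number $N$ with the following property.
If $T_0,\dots,T_N$ are $L$-labelled trees of height at most $k$ with $|T_i|\le b(i+1)$, then $T_i$ embeds into $T_j$ for some $i<j$.
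\end{lemma}
\begin{proof}
A tree consists of a root label and a list of lower trees.
By Higman's lemma and induction on $k$, embeddability is thus a WQO on finite $L$-labelled trees of height at most $k$.
Consider the finite sequences of such trees, taken up to isomorphism, that obey the size bound and in which no tree embeds into a later one.
Ordered by extension, they form a finitely branching search tree without an infinite branch.
By K\H{o}nig's lemma it is finite.
Construct it and let $N$ be the largest number of terms in one of these sequences.
\qed
\end{proof}

\section{Satisfiability of $\ND^+$ over Infinite Words is Undecidable}
\label{sec:undec}

We first refute the third case of the theorem by turning the introductory example into a reduction.
The later sections do not depend on this one.

\subsection{Counter Programs with Errors}

A \emph{counter program} is a finite directed graph with an initial state.
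Its edges carry instructions $\inc_c$, $\dec_c$, $\zero_c$ or $\nop_c$ on counters $c$, which start at $0$.
Executing $\dec_c$ when $c=0$ leaves $c$ unchanged and is called an \emph{error}.
A path from the initial state is a \emph{weak run} if it executes $\zero_c$ only when $c=0$.
A \emph{run} is a weak run without errors.

A program is \emph{unbounded} if the sum of its counters takes arbitrarily large values on its runs.
This property is undecidable.
Indeed, halting of deterministic two-counter machines is undecidable~\cite{Minsky}, and such a machine with a third counter for its steps is unbounded iff it does not halt.

\begin{lemma}[Recurrence]\label{lem:rec}
From a counter program $M$ one can construct a counter program $P$ with an edge $e_0$ such that the following hold.
\begin{enumerate}
\item If $M$ is unbounded, then $P$ has a run that takes $e_0$ infinitely often and tests every counter for zero infinitely often.
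\item If $P$ has a weak run that takes $e_0$ infinitely often, then $M$ is unbounded.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\move(a;b_1,\dots,b_l)$ repeat $\dec_a,\inc_{b_1},\dots,\inc_{b_l}$ any number of times and then execute $\zero_a$.
In a weak run it empties $a$ and adds at least the old value of $a$ to each $b_i$.
Without errors it adds exactly that value.
The program $P$ has three new counters $f,g,h$ and works as follows.
\begin{tabbing}
\qquad\=\quad\=\quad\=\quad\=\kill
\>repeat forever (a \emph{phase}):\\
\>\>$\inc_g$ (the edge $e_0$); \ $\move(g;f,h)$; \ $\move(h;g)$;\\
\>\>repeat any number of times (a \emph{round}):\\
\>\>\>follow a finite path of $M$ from its initial state,\\
\>\>\>\>adding $\dec_f$ to each increment and $\inc_f$ to each decrement;\\
\>\>\>$\zero_f$; \ $\move(c;f)$ for each counter $c$ of $M$; \ $\dec_f$;\\
\>\>$\zero_f$.
\end{tabbing}
The counters of $M$ are $0$ whenever a round starts or ends.

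(1) For each $n\ge1$, take a run of $M$ up to the first moment at which its counter sum is $n$.
It yields an error-free round that takes $f$ from $n$ to $n-1$.
In the $p$-th phase, perform these rounds for $n=p,\dots,1$.

(2) In the $p$-th phase we have $g\ge p$ after $e_0$, and hence $f\ge p$ before the rounds.
Apart from the final $\dec_f$, the increments and decrements of a round come in pairs.
A round with $q$ errors therefore changes $f$ by $q-1$.
The phase ends with $f=0$, so some round takes $f$ from $p$ to $p-1$, and this round has no error.
It follows a run of $M$, whose counter sum is $p$ when $\zero_f$ is executed.
This holds for every $p\ge1$.
\qed
\end{proof}

\subsection{From Counter Programs to $\ND^+$}

Number the counters of $P$ as $0,\dots,m-1$, with $g$ last.
Replace each edge by a path of $m$ edges acting on counters $0,\dots,m-1$ in turn.
One of them carries the original instruction and inherits the name of the edge, and the others are skips.
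Now the $i$-th instruction of any path from the initial state acts on counter $i\bmod m$, and instruction $0$ is a skip.

We use the edges as propositions and two attributes $x<y$.
An instruction stands for the disjunction of the edges carrying it, and $\zero$ for $\bigvee_c\zero_c$.
A plain LTL formula without past operators can say that the letters are singletons spelling a path of $P$ from the initial state that takes $e_0$ infinitely often.
Let $\varphi_M$ be its conjunction with
\begin{gather}
\G(\neg\zero\to\C^m_x@x),\label{eq:keep}\\
\G(\zero\to\C^0_x\neg\X^=\top),\label{eq:close}\\
\textstyle\bigwedge_c\G(\inc_c\to\C^0_y\X^=\dec_c).\label{eq:match}
\end{gather}

\begin{lemma}[Encoding]\label{lem:enc}
The formula $\varphi_M$ has an infinite model iff $M$ is unbounded.
\end{lemma}
\begin{proof}
Given a path of $P$, cut the sequence of positions $c,c+m,c+2m,\dots$ after each $\zero_c$.
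Call the pieces the \emph{blocks} of counter $c$.

($\Leftarrow$)
Take the run from Lemma~\ref{lem:rec}(1).
Each block is finite, and its counter is $0$ at both ends.
Give each block its own $x$-value.
Give the $y$-value $t$ to increments from $t-1$ to $t$ and to decrements from $t$ to $t-1$, and the $y$-value $0$ to all other positions.
Then \eqref{eq:keep} and \eqref{eq:close} hold.
After an increment to $t$, the counter must drop from $t$ to $t-1$ within the block, and it must do so before any further increment to $t$.
This gives \eqref{eq:match}.

($\Rightarrow$)
By Lemma~\ref{lem:rec}(2) it suffices to show that the path spelled by a model $w$ is a weak run.
Consider a block of $c$ that ends with $\zero_c$ at position $j$.
By induction, $c=0$ at its start.
By \eqref{eq:keep}, all its positions have the same $x$-value, and by \eqref{eq:close} no position after $j$ has this $x$-value.

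Let $i$ be an increment in the block.
By \eqref{eq:match}, the next position visiting the pair $w_i(y)$ carries $\dec_c$.
It has the same $x$-value as $i$, so it lies in the block.
Each position visits only one pair, so different increments yield different decrements.
Thus no final segment of the block has more increments than decrements.

Suppose that $c>0$ at $j$.
The segment after the last moment with $c=0$ contains no error, so it has more increments than decrements, a contradiction.
\qed
\end{proof}

Since $\varphi_M$ is computable from $M$, we have proved the following.

\begin{theorem}[Undecidability]\label{thm:undec}
Over infinite data words, satisfiability of $\ND^+$ is undecidable.
This holds already for two attributes $x<y$ and formulae with no past operator and only one quantifier of non-zero offset.
\end{theorem}

\begin{remark}
The argument in~\cite{DHLT} breaks at the simulation of registers (Lemma~3 there, and its nested version).
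It lets storing and freeing a register alternate, both globally and within each class, and then makes all states of the class automaton initial.
A class may then begin with a free action.
On an infinite word, the first free action can use a fresh value, and the $(n+1)$-th can use the value of the $n$-th store.
All classes are accepted, although the value freed is never the one just stored.
\end{remark}

\section{Deciding Satisfiability of $\ND^\pm$ over Finite Words}
\label{sec:finite}

Fix an $\ND^+$ formula $\varphi$.
Let $\Phi$ consist of its subformulae, $\top$, and all $@x$ for $x\in A$.
Let $R\in\mathbb{N}$ bound the absolute values of its offsets.
The \emph{type} of a tuple $u$ at position $i$ of $w$ is
\[
\tp_w(i,u):=\{(s,\psi)\in\{-R,\dots,R\}\times\Phi \mid (w,i+s,u)\models\psi\},
\]
where nothing holds at $i+s$ unless it is a position.
Let $T_w(i)$ be the tree consisting of $\epsilon$ and all tuples visited at positions up to $i+R$, with each $u$ labelled by $\tp_w(i,u)$.
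In the next lemma, positions are shifted so that the cut is at $0$.

\begin{lemma}[Splicing]\label{lem:splice}
Let $w$ and $w'$ be finite data words that both have a position $0$, and suppose that $\tp_w(0,u)=\tp_{w'}(0,u)$ for all $u\in T:=T_w(0)$.
Let $z$ consist of the negative positions of $w$ followed by the non-negative positions of $w'$.
If $w$ is a model of $\varphi$, then so is $z$.
\end{lemma}
\begin{proof}
The words $w$ and $w'$ have the same positions between $-R$ and $R$, since $\top\in\Phi$.
They have the same data there, since $(s,@x)$ belongs to the type of $w_s(x)\in T$.
We show by induction on $\psi\in\Phi$ that, for all positions $n$ of $z$,
\begin{align}
(z,n,u)\models\psi&\iff(w,n,u)\models\psi &&\text{if $n<0$ and $u\in T$,}\tag{a}\\
(z,n,u)\models\psi&\iff(w',n,u)\models\psi &&\text{if $n\ge0$ and $u\in\Delta^*$.}\tag{b}
\end{align}
Once both hold for a formula, equality of types \emph{extends} them: for $u\in T$, (a) holds for all $n\le R$ and (b) for all $n\ge-R$.
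Atoms and Boolean connectives are immediate.

\emph{Quantifiers.}
Let $\psi=\C^r_x\chi$ and $v=z_n(x)$.
If $n<0$, then $v\in T$ and $n+r\le R$, so the extended (a) applies to $\chi$ at $(n+r,v)$.
If $n\ge0$ and $n+r\ge0$, then (b) applies.
If $n\ge0>n+r$, then $n<R$, so $v=w_n(x)\in T$ and the extended (b) applies.

\emph{Future operators $\X,\U,\X^=,\U^=$.}
These inspect only positions from $n$ on, so (b) follows from (b) for the arguments.
For $u\in T$, equality of types now shows that $z$ and $w$ agree on $\psi$ at $(0,u)$.
The truth of $\psi$ at $(n,u)$ is determined by its truth at $(n+1,u)$, the truth of its arguments at $(n,u)$ and $(n+1,u)$, and which of $n$ and $n+1$ visit $u$.
So (a) follows by descending from $0$.

\emph{Past operators $\Y,\S$.}
These and their arguments ignore the tuple, so we may take $u=\epsilon\in T$.
They inspect only positions up to $n$.
Hence $z$ and $w$ agree on $\psi$ at all $n\le0$, by the extended (a) for the arguments.
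By equality of types, $z$ and $w'$ agree on $\psi$ at $0$.
The truth of $\psi$ at $n+1$ is determined by its truth at $n$ and that of its arguments at $n$ and $n+1$.
So (b) follows by ascending from $0$.

Finally, apply the extended (a) to $\varphi$ at the first position of $w$, which is also the first position of $z$.
\qed
\end{proof}

\begin{theorem}[Finite words]\label{thm:finite}
Over finite data words, satisfiability is decidable for both $\ND^+$ and $\ND^-$.
\end{theorem}
\begin{proof}
Let $w$ be a shortest model of the $\ND^+$ formula $\varphi$.
The trees $T_w(i)$ have height at most $|A|$, at most $1+|A|(i+R+1)$ nodes, and labels from a finite set determined by $\varphi$ and $A$.
Take $N$ from Lemma~\ref{lem:bound} with $b=1+|A|(R+1)$.

Suppose that $|w|>N$.
Then $T_w(i)$ embeds into $T_w(j)$ for some positions $i<j$.
Extend the embedding to a renaming $\pi$.
For every node $\pi u$ of $T_{\pi w}(i)$,
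\[ \tp_{\pi w}(i,\pi u)=\tp_w(i,u)=\tp_w(j,\pi u). \]
Apply Lemma~\ref{lem:splice} to the model $\pi w$ cut at $i$ and to $w$ cut at $j$.
This gives a model of length $|w|-(j-i)$, a contradiction.
It therefore suffices to evaluate $\varphi$ on the finitely many words of length at most $N$ over $N|A|$ fixed data values.

For $\varphi$ in $\ND^-$, obtain $\bar\varphi$ in $\ND^+$ by mirroring all temporal operators and negating all offsets.
A finite word is a model of $\varphi$ iff its reversal is a model of $\F(\bar\varphi\land\neg\X\top)$.
\qed
\end{proof}

\section{Deciding Offset-free $\ND^+$ over Infinite Words}
\label{sec:free}

Without offsets, the next visit to a tuple can be postponed to a later position of the same kind.
We first exploit this in a combinatorial setting and then translate formulae into it.

\subsection{Role Systems}

A \emph{role system} consists of a finite forest $\mathcal{F}$, whose nodes are called \emph{roles}, a binary relation $\to$ on roles, a set $E$ of roles, and a family $\mathcal{B}$ of sets of roles.
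A sequence of roles is \emph{legal} if consecutive terms are related by $\to$ and it is empty, or ends in $E$, or is infinite and meets each set in $\mathcal{B}$ infinitely often.
Suffixes of legal sequences are legal.
If $\alpha t\beta$ and $\alpha't\beta'$ are legal for a role $t$, then so is $\alpha t\beta'$.

A \emph{step of kind $t$} is an embedding $e$ of the subtree $\mathcal{F}_t$ rooted at $t$ into $\Delta^*$.
It gives the role $s$ to the tuple $e(s)$.
A \emph{schedule} $\rho$ is a finite or infinite sequence of steps.
The \emph{trace} $\tr(\rho,u)$ lists the roles that these steps give to $u$.
In particular, $\tr(\rho,\epsilon)$ lists their kinds.
A schedule is \emph{valid} if all its traces are legal.
Suffixes and renamings of valid schedules are valid.

For $d\in\Delta$, define a schedule $\rho/d$ as follows.
Keep the steps that give some role $s$ to the one-element tuple $d$, restrict each to its subtree $\mathcal{F}_s$, and delete the leading $d$ from the tuples.
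Then $\tr(\rho/d,u)=\tr(\rho,du)$.
So $\rho$ is valid iff $\tr(\rho,\epsilon)$ is legal and every $\rho/d$ is valid.

Let $K$ be a set of roles, and let $K'$ denote the set of their children.
A finite non-empty schedule $\rho$ is \emph{$K$-extendable} if $\rho\eta$ is valid for some schedule $\eta$ with all kinds in $K$.
A sequence over $K$ is \emph{$K$-recurrent} if each element of $K$ occurs in it infinitely often.
For $K=\emptyset$ this means that it is empty.
A schedule is $K$-recurrent if its sequence of kinds is.

\begin{lemma}[Postponing]\label{lem:post}
Let $\rho$ be a finite schedule.
There is a $K$-recurrent $\eta$ such that $\rho\eta$ is valid iff
\begin{enumerate}
\item $\tr(\rho,\epsilon)\,\sigma$ is legal for some $K$-recurrent sequence $\sigma$,
\item every non-empty $\rho/d$ is $K'$-extendable, and
\item for each $t\in K'$, a single step of kind $t$ is $K'$-extendable.
\end{enumerate}
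\end{lemma}
The choice of the step in (3) is irrelevant, since steps of the same kind differ by a renaming.

\begin{proof}
($\Rightarrow$)
The kinds of $\eta$ witness (1), and the schedules $\eta/d$ witness (2).
Each $t\in K'$ is given to some $d\in\Delta$ by a step of $\eta$.
The suffix of $\eta/d$ that starts with this step witnesses (3).

($\Leftarrow$)
Write $\sigma=\sigma_0\sigma_1\dots$.
A \emph{slot} of kind $t$ at time $n$ is a pair $(n,t)$ where $t$ is a child of $\sigma_n$.
There are infinitely many slots of each kind in $K'$.
To \emph{place} a schedule with kinds in $K'$, put its steps into free slots of matching kinds at strictly increasing times.
Between consecutive steps, skip a free slot of every kind in $K'$.
This leaves infinitely many slots of each kind free.

First, for each of the finitely many $d$ with $\rho/d$ non-empty, place the extension given by (2) and mark its slots with $d$.
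Then repeatedly take an earliest free slot $(n,t)$.
Starting in it, place a valid schedule given by (3) for $t$.
Mark its slots with a value not yet used as a mark.
In the limit, all slots are filled.

Define the $n$-th step of $\eta$, of kind $\sigma_n$, as follows.
If slot $(n,t)$ holds the step $e$ and has mark $d$, map each $s\in\mathcal{F}_t$ to $d\,e(s)$.
This is an embedding, because slots at the same time have different marks.
The trace of $\epsilon$ in $\rho\eta$ is legal by (1), and each $(\rho\eta)/d$ is valid by construction.
\qed
\end{proof}

\begin{lemma}[Extendability]\label{lem:ext}
Given a role system, a finite non-empty schedule $\rho$ and a set $B$ of roles, one can decide whether $\rho$ is $B$-extendable.
\end{lemma}
\begin{proof}
We use recursion on the largest number of nodes on a downward path starting in $B$.
If $B=\emptyset$, check whether $\rho$ is valid.

Otherwise, any witness $\eta$ splits as $\eta_1\eta_2$, where $\eta_1$ is finite and $\eta_2$ is $K$-recurrent for some $K\subseteq B$.
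Choose a witness and a splitting with $|\eta_1|$ least.
For $i\le|\eta_1|$, let $\rho_i$ be $\rho$ followed by the first $i$ steps of $\eta$.
Let $T_i$ be the tree of tuples with non-empty trace in $\rho_i$, each labelled by its last role.
It has height at most $|\mathcal{F}|$ and at most $|\mathcal{F}|\,|\rho|\,(i+1)$ nodes.
Take $N$ from Lemma~\ref{lem:bound}.

Suppose that $|\eta_1|\ge N$.
Then a renaming $\pi$ embeds $T_i$ into $T_j$ for some $i<j\le|\eta_1|$.
Let $\eta'$ be $\eta$ without its first $j$ steps.
The trace of $u$ in $\rho_i\,\pi^{-1}(\eta')$ is $\tr(\rho_i,u)\,\tr(\eta',\pi u)$.
If $u\notin T_i$, this is a suffix of a legal sequence.
If $u\in T_i$, it is legal because $\tr(\rho_i,u)$ and $\tr(\rho_j,\pi u)$ end in the same role.
We have thus shortened $\eta_1$, a contradiction.

Hence $|\eta_1|<N$.
We may assume that $\eta_1$ uses only the values of $\rho$ and $N|\mathcal{F}|$ fixed further ones.
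Try all such $\eta_1$ with kinds in $B$ and all $K\subseteq B$, and test the conditions of Lemma~\ref{lem:post} for $\rho\eta_1$.
Condition (1) is a direct check if $K=\emptyset$, and otherwise non-emptiness of a generalised B\"uchi automaton.
Conditions (2) and (3) are finitely many recursive calls with $K'$, for which the recursion parameter is smaller.
\qed
\end{proof}

\subsection{From Offset-free $\ND^+$ to Role Systems}

Let $\varphi$ be an offset-free $\ND^+$ formula and define $\Phi$ as in Section~\ref{sec:finite}.
We use the usual LTL tableau along each trace.

Take a valuation $A\to\{1,\dots,|A|\}$ and let $v(x)$ be the tuple it assigns to $x$.
A \emph{pattern} is a tree $\{\epsilon\}\cup\{v(x)\mid x\in A\}$ of this form, with a labelling $\lambda$ by subsets of $\Phi$ such that
\begin{itemize}
\item each label respects $\top$, $\neg$ and $\land$, and all labels contain the same position formulae;
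\item $@x\in\lambda(u)$ iff $u=v(x)$;
\item for $\C^0_x\psi\in\Phi$, we have $\C^0_x\psi\in\lambda(\epsilon)$ iff $\psi\in\lambda(v(x))$.
\end{itemize}
Let $\mathcal{F}$ be the disjoint union of the finitely many patterns.
Below, we consider only formulae in $\Phi$ and write $\psi\in s$ for $\psi\in\lambda(s)$.
For two roots, let $s\to t$ if
\[
\X\alpha\in s\iff\alpha\in t,\qquad
\alpha\U\beta\in s\iff\beta\in s\lor(\alpha\in s\land\alpha\U\beta\in t),
\]
and the same equivalences hold for $\Y$ and $\S$ with $s$ and $t$ exchanged.
For two non-roots, let $s\to t$ if the displayed equivalences hold for $\X^=$ and $\U^=$.
No other roles are related.

The set $E$ consists of the non-roots that contain no formula $\X^=\alpha$ and that contain $\alpha\U^=\beta$ iff they contain $\beta$.
A root is \emph{initial} if it contains $\varphi$ and satisfies the same condition for $\Y$ and $\S$.
A formula $\alpha\U\beta$ is \emph{pending} at the roots that contain it but not $\beta$.
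Likewise, $\alpha\U^=\beta$ is pending at the non-roots that contain it but not $\beta$.
For each of these formulae, $\mathcal{B}$ contains the set of all roles at which it is not pending.

\begin{lemma}[Tableau]\label{lem:tab}
Let $B$ be the set of roots of $\mathcal{F}$.
Then $\varphi$ has an infinite model iff a single step of some initial kind is $B$-extendable.
\end{lemma}
\begin{proof}
($\Rightarrow$)
At each position of a model, label $\epsilon$ and the visited tuples by the formulae of $\Phi$ that they satisfy there.
The result is a copy of a pattern and hence defines a step.
By the semantics, the first kind is initial and all traces are legal.

($\Leftarrow$)
The given valid schedule $e_0e_1\dots$ is infinite, since $E$ contains no root.
Define $w$ by $w_i(x):=e_i(v(x))$, with $v$ and the letter at $i$ read from the pattern of $e_i$.
We claim that, whenever $i$ visits $u$, the role given to $u$ by $e_i$ contains $\psi\in\Phi$ iff $(w,i,u)\models\psi$.

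We use induction on $\psi$.
The pattern conditions settle atoms, Boolean connectives and $\C^0_x$.
For the last, note that the argument is evaluated at position $i$, which visits $w_i(x)$.
This is where the offset must be zero.
For temporal operators, argue along the trace of $\epsilon$ or of $u$.
The relation $\to$, the set $E$ and initiality settle $\X$, $\X^=$, $\Y$ and $\S$.
A true until formula propagates backwards from its witness into the label.
Conversely, an until formula in a label propagates forwards, together with its left argument, as long as it is pending.
It cannot be pending at the end of a trace, by $E$, nor forever, by $\mathcal{B}$.
So it is true.

The first pattern contains $\varphi$, so $w$ is a model.
\qed
\end{proof}

Lemmas~\ref{lem:ext} and~\ref{lem:tab} give the repaired third case.

\begin{theorem}[Infinite words without offsets]\label{thm:free}
Over infinite data words, satisfiability of offset-free $\ND^+$ formulae is decidable, for arbitrary tree orders on the attributes.
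\end{theorem}

\end{document}
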